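# Information and Disclosure in the Mean of Tail Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies often withhold the observations above a threshold and publish their mean. This paper asks what that number tells a researcher about the tail, and what it tells an intruder about the largest withheld value. We first derive the efficiency bound in the censored generalized Pareto model. The mean adds a rank-one term to the information matrix if the tail index satisfies $\xi<1/2$, and adds nothing if $1/2\le\xi<1$. Second, we let the tail be only approximately Pareto, with second-order exponent $\rho$. For $1/2<\xi<1$ we find the exact limits of the Le Cam deficiency of the censored data and of the minimax disclosure probability. Both change when about $n^{\rho/(1+\rho-\xi)}$ of the $n$ observations are censored. With far fewer, the mean can be simulated from the other data with vanishing total variation error, and yet it helps to guess the largest value. With far more, it cannot be simulated and gives the intruder no guaranteed gain. Third, we show that a second mean from the same population removes this protection.

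**Keywords:** topcoding, cell mean, tail index, stable law, deficiency, statistical disclosure

## 1 Introduction

The largest incomes in a survey matter most for the study of inequality, and they are also the most sensitive. Public files therefore censor them. Wang and Xiao (2020) develop estimation and inference about tail features when all that is known about the censored observations is their number. In many files, however, their average is also reported. This article studies what that average reveals.

Our motivating example is the March Current Population Survey (CPS). From 1996 to 2010 its public files replaced topcoded incomes by group averages, called cell means. Larrimore, Burkhauser, Feng, and Zayatz (2008) extend the series back to 1976. The relevant tail indices lie on both sides of $1/2$. Wang and Xiao (2020) report the interval $(0.41,0.52)$ for earnings in the 2019 CPS, while Toda and Wang (2021) find about $2/3$ in US tax data.

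One might expect that the more a published number helps the researcher, the more it endangers the respondents. For a single cell mean with $1/2<\xi<1$, we find the reverse. The mean is asymptotically safe if and only if its statistical value, measured by deficiency, is asymptotically maximal.

The reason is as follows. Suppose $m$ observations exceed the threshold $T$. Their sum is $m$ times the population mean above $T$, plus a fluctuation of order $Tm^{\xi}$. The largest observation is also of order $Tm^{\xi}$. If the uncensored data determine the first term accurately, the sum has nothing to add about the population. But the first term can then be subtracted, which exposes the fluctuation. If they do not, the sum is informative about the first term, and uncertainty about that term hides the fluctuation. Table 1 summarizes the outcome.

**Table 1: The Value and the Safety of One Cell Mean**

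| Tail index | Critical number $m_n^*$ | $\bar m/m_n^*\to0$ | $\bar m/m_n^*\to\infty$ |
|---|---|---|---|
| $0<\xi<1/2$ | $n^{2\rho/(1+2\rho)}$ | redundant, safe | informative, safe |
| $\xi=1/2$ | $(n^{2\rho}\log n)^{1/(1+2\rho)}$ | redundant, safe | informative, safe |
| $1/2<\xi<1$ | $n^{\rho/(1+\rho-\xi)}$ | redundant, not safe | informative, safe |

*Note: $\bar m$ is the expected number of censored observations, and $\rho$ measures the accuracy of the Pareto approximation. The terms are defined in Section 3.*

Existing work on cell means, such as Armour, Burkhauser, and Larrimore (2016), aims to recover inequality series. Toda and Wang (2021) estimate the Pareto exponent from group totals but leave out the top group, whose average need not be asymptotically normal. Peng (2001) estimates a mean with infinite variance by replacing the top observations with a fitted tail. These papers propose particular estimators. Our bounds apply to all procedures and show when the top total can be discarded without loss.

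On the disclosure side, we follow Duncan and Lambert (1986) in measuring risk by an intruder's ability to predict a value. Bell, Johnston, Luciano, and Robert (2026) give a numerical example in which releasing a sample mean conceals the maximum. The dominance rules used in practice (Hundepool et al., 2012) flag a cell when a few respondents account for much of its total. The leak found here passes these rules, since the share of the largest respondent tends to zero.

Several of our tools are classical. The joint weak limit of the sum and the maximum is due to Chow and Teugels (1978), and its series form to LePage, Woodroofe, and Zinn (1981). We need it in total variation and uniformly over a class of distributions. For this we smooth with the top order statistics, a device also used by Müller (2019). Perturbing a Pareto law in its far tail to obtain lower bounds goes back to Hall and Welsh (1984); see also Drees (2001). To our knowledge, the efficiency bound, the limits of the deficiency and the disclosure probability, and their common threshold are new.

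Section 2 derives the efficiency bound. Section 3 contains the main result, and Section 4 gives an explicit attack and treats repeated releases. Section 5 discusses extensions and limitations. The Appendix contains the computations and proofs.

## 2 The Maximum Likelihood Estimator and the Cell Mean

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $F$ and order statistics $Y_{(1)}\ge\dots\ge Y_{(n)}$. Put $D_i=\mathbf 1[Y_i>T]$ and $m=\sum_iD_i$. The censored file and the sum of the censored values are
$$
\mathcal C=\big(T,\{\min(Y_i,T),D_i\}_{i=1}^n\big),\qquad S=\sum_{i=1}^nD_iY_i .
$$
Given $\mathcal C$, publishing the cell mean $S/m$ is the same as publishing $S$. Throughout, $\xi\in(0,1)$ and $\alpha=1/\xi$.

In this section we use only the $N$ observations above a cutoff $u<T$, and we condition on $N$. Their excesses follow the generalized Pareto distribution (GPD),
$$
\mathbb P(Y_i-u>y\mid Y_i>u)=(1+\xi y/\sigma)^{-1/\xi}.
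$$
Write $\eta=(\xi,\log\sigma)^\intercal$ and $\kappa=1+\xi(T-u)/\sigma$. The censored fraction among these observations is $\pi=\kappa^{-\alpha}$ on average. We let $N\to\infty$ with $\eta$ and $T-u$ fixed.

Without the cell mean, this is a smooth parametric model. The log-likelihood ratio of $\eta+h/\sqrt N$ to $\eta$ equals $h^\intercal\Lambda_N-h^\intercal Mh/2+o_p(1)$, where $\Lambda_N\overset{d}{\to}\mathcal N(0,M)$ (van der Vaart, 1998, Theorem 7.2). Here
$$
M=\alpha\int_{1/\kappa}^1\binom{(1-y)/\xi}{y}\binom{(1-y)/\xi}{y}^{\intercal}y^{\alpha-1}dy
$$
is the information matrix of Wang and Xiao (2020). Let $\hat\eta$ be an estimator based on the censored data with $\sqrt N(\hat\eta-\eta)=M^{-1}\Lambda_N+o_p(1)$, such as their maximum likelihood estimator.

The mean excess over $T$ is $\psi=\sigma\kappa/(1-\xi)$, and its sample counterpart is $\bar\psi=S/m-T$. Define
$$
g=\frac{\partial\log\psi}{\partial\eta}=\Big(\frac{1-\kappa^{-1}}{\xi}+\frac1{1-\xi},\ \kappa^{-1}\Big)^{\intercal},\qquad \omega=\pi\max(1-2\xi,0).
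$$

**Proposition 1.** *When $S$ is also observed, the model is locally asymptotically normal with information matrix*
$$
M_*=M+\omega gg^\intercal .
$$
*The corresponding efficiency bound is attained, for every $\xi\in(0,1)$, by*
$$
\tilde\eta=\hat\eta+\hat\omega\hat M_*^{-1}\hat g\,(\bar\psi/\hat\psi-1),
$$
*where hats denote evaluation at $\hat\eta$. In particular, $\sqrt N(\tilde\eta-\eta)\overset{d}{\to}\mathcal N(0,M_*^{-1})$.*

Table 2 evaluates the bound. At the first three values of $\xi$, one number restores almost all the precision lost to censoring. From $\xi=1/2$ onward it restores none.

**Table 2: Asymptotic Variance of Efficient Tail Index Estimators, $\pi=0.1$**

| $\xi$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| Censored | 3.38 | 3.57 | 3.79 | 4.03 | 4.31 | 4.61 |
| Censored, with the cell mean | 1.25 | 1.45 | 1.77 | 2.40 | 4.31 | 4.61 |
| Uncensored | 1.21 | 1.44 | 1.69 | 1.96 | 2.25 | 2.56 |

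*Note: Entries are computed from the formulas in Appendix A.1.*

## 3 Information and Disclosure under the Pareto Tail Approximation

We now use the whole file and drop the exact GPD assumption. Let $q(s)=F^{-1}(1-s)$, and fix constants $A>0$, $\rho>0$, and $s_0\in(0,1)$.

**Condition 1.** *The $Y_i$ are i.i.d. from $F$. On $(0,s_0)$, $q$ is positive and $q(s)=q(s')\exp\int_s^{s'}\zeta_F(v)\,dv/v$ for a positive, piecewise continuous function $\zeta_F$.*

**Condition 2.** *There is a number $\xi_F$ such that $|\zeta_F(s)-\xi_F|\le As^\rho$ on $(0,s_0)$.*

**Condition 3.** *$T=q(p_n)$, where $p_n\to0$ and $\bar m=np_n\to\infty$.*

The function $\zeta_F$ is the local tail index, which is constant for a Pareto law. Condition 2 is a density version of Hall's second-order condition, with $\rho=\beta\xi$ in the notation of Wang and Xiao (2020). Condition 3 allows any vanishing censoring probability that leaves many observations in the cell.

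Let $\mathcal F_n$ contain all $F$ that satisfy Conditions 1 and 2 with $|\xi_F-\xi|\le(\log\bar m)^{-2}$. This localization fixes the limit law. Its radius is much larger than the polynomial rates that matter below.

We measure the value of the cell mean by Le Cam's (1986) deficiency,
$$
\Delta_n=\inf\ \sup_{F\in\mathcal F_n}\big\|\mathcal L_F(\tilde{\mathcal C},\tilde S)-\mathcal L_F(\mathcal C,S)\big\| .
$$
Here $\mathcal L$ denotes a law and $\|P-P'\|=\sup_B|P(B)-P'(B)|$. The infimum is over randomized rules that produce $(\tilde{\mathcal C},\tilde S)$ from $\mathcal C$ alone. We call the mean *redundant* if $\Delta_n\to0$. It then gives no asymptotic improvement in any decision problem about $F$ with loss in $[0,1]$. We call it *informative* if $\Delta_n\to1$.

For disclosure, fix a tolerance $\varepsilon>0$ and define
$$
R_n=\sup_{\hat Y}\ \inf_{F\in\mathcal F_n}\mathbb P_F\big(|\log(\hat Y/Y_{(1)})|\le\varepsilon\big),
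$$
where $\hat Y>0$ ranges over randomized guesses based on $(\mathcal C,S)$. By Lemma 2(a) and Appendix A.1, the same quantity for guesses based on $\mathcal C$ alone converges to
$$
R_\infty=(1-\ell^{-1})\,\ell^{-1/(\ell-1)},\qquad \ell=e^{2\varepsilon/\xi}. \tag{1}
$$
We call the mean *safe* if $R_n\to R_\infty$.

To describe the limits, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and put $X=\Gamma_1^{-\xi}$. If $\xi\le1/2$, let $Z$ be standard normal and independent of $X$. If $\xi>1/2$, let $Z$ be the centered $\alpha$-stable variable
$$
Z=\lim_{K\to\infty}\Big\{\sum_{\Gamma_j\le K}\Gamma_j^{-\xi}-\frac{K^{1-\xi}}{1-\xi}\Big\}. \tag{2}
$$
The fluctuation of $S/T$ has scale
$$
b_m=\begin{cases}\dfrac{\xi\sqrt m}{(1-\xi)\sqrt{1-2\xi}}&\xi<1/2,\\[2mm] \sqrt{m\log m}&\xi=1/2,\\ m^\xi&\xi>1/2.\end{cases}
$$
The key quantity compares the error of extrapolating beyond $T$ with this scale:
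$$
\theta_n=\frac{c\,p_n^\rho\,\bar m}{b_{\bar m}},\qquad c=\frac{A}{1-\xi}\Big(\frac1{1-\xi}+\frac1{1+\rho-\xi}\Big).
$$
It tends to zero or infinity exactly when $\bar m/m_n^*$ does, with $m_n^*$ as in Table 1.

In the limiting problem, one observes $Z+t$ for an unknown $t\in[-\theta,\theta]$ and tries to guess $X$. For $0\le\theta<\infty$, define
$$
\Delta(\theta)=\inf_\nu\sup_{|t|\le\theta}\|\nu-\mathcal L(Z+t)\|,\qquad
R(\theta)=\sup_d\inf_{|t|\le\theta}\mathbb P\Big(\Big|\log\frac{d(Z+t)}{X}\Big|\le\varepsilon\Big),
$$
where $\nu$ ranges over probability measures and $d$ over positive randomized rules. Set $\Delta(\infty)=1$ and $R(\infty)=R_\infty$.

**Proposition 2.** *Suppose Conditions 1–3 hold and $\theta_n\to\theta\in[0,\infty]$. Then $R_n\to R(\theta)$ and $\liminf_n\Delta_n\ge\Delta(\theta)$. If $\xi\ge1/2$, or if $\theta\in\{0,\infty\}$, then $\Delta_n\to\Delta(\theta)$.*

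The next proposition describes these limits.

**Proposition 3.**

*(i) $\Delta(0)=0$, and $0<\Delta(\theta)<1$ for $0<\theta<\infty$.*

*(ii) As $\theta\to\infty$, $\Delta(\theta)\to1$ and $R(\theta)\to R_\infty$.*

*(iii) If $\xi\le1/2$, then $R(\theta)=R_\infty$ for all $\theta$. If $\xi>1/2$, then $R(\theta)>R_\infty$ for all finite $\theta$.*

Together, Propositions 2 and 3 give Table 1. Passing to subsequences, they also give, for $1/2<\xi<1$,
$$
R_n\to R_\infty\iff\Delta_n\to1\iff \bar m\big/n^{\rho/(1+\rho-\xi)}\to\infty .
$$

When $\theta=0$, the proof shows that $S$ can be replaced by the sum of $m$ draws from a Pareto law fitted to the censored file. No test can asymptotically distinguish this release from the true one. Yet for $\xi>1/2$, the true sum gives the intruder the success probability $R(0)>R_\infty$. By Lemma 2(a), this is as much as an intruder who knows $F$ can achieve.

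Conditions 3 and 4 of Wang and Xiao (2020) imply $\bar m=o(n^{2\rho/(1+2\rho)})$, so their setting has $\theta=0$. For $\xi<1/2$, redundancy there is compatible with the gain in Proposition 1. That proposition holds the cutoff $u$ fixed, whereas a user of the whole file can lower it.

## 4 An Explicit Attack and Repeated Releases

Let $\xi>1/2$. With $k=\lceil m/\sqrt{\log m}\rceil$, define
$$
\hat\xi=\frac{\log(T/Y_{(m+k)})}{\log(1+k/m)},\qquad \hat Y=S-\frac{mT}{1-\hat\xi}. \tag{3}
$$
The guess $\hat Y$ assigns to one person the whole gap between the published total and its Pareto prediction. The intruder uses it only on the observable event $E_K=\{\hat Y>KTm^{\hat\xi}\}$. Neither step requires knowledge of $A$, $\rho$, or $\xi$.

We also consider $J\ge1$ further independent samples of size $n$ from the same $F$, censored at the same $T$, each with its own published mean. Let $R_n^{(J)}$ be defined as $R_n$, with the guess of the first sample's maximum allowed to use all these releases.

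**Proposition 4.** *Suppose Conditions 1–3 hold and $\xi>1/2$.*

*(i) If $\theta_n\to\theta<\infty$, there are $C_1,C_2>0$ such that, for all large $K$,*
$$
\liminf_n\inf_{F\in\mathcal F_n}\mathbb P_F(E_K)\ge C_1K^{-\alpha},\qquad
\limsup_n\sup_{F\in\mathcal F_n}\mathbb P_F\big(|\log(\hat Y/Y_{(1)})|>\varepsilon\mid E_K\big)\le C_2K^{\alpha-2}.
$$

*(ii) Whatever the behavior of $\theta_n$, $\liminf_nR_n^{(J)}>R_\infty$ for every $J\ge1$. Moreover, $\lim_{J\to\infty}\liminf_nR_n^{(J)}=R(0)$.*

Since $\alpha<2$, part (i) says that the intruder sometimes recovers the largest value to any prescribed relative accuracy, and can recognize those occasions with high confidence. Their probability does not vanish as the cell grows, even though $Y_{(1)}/S=O_p(m^{\xi-1})$.

Part (ii) shows that safety at $\theta=\infty$ rests entirely on uncertainty about $F$. A second survey wave with the same distribution is enough to break it.

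## 5 Concluding Remarks

For $1/2<\xi<1$, the value and the safety of a cell mean are governed by the same ratio, that of the extrapolation error to the stable fluctuation. Under light censoring, an agency could publish a simulated mean. This would remove the leak at no asymptotic cost for inference about the population.

The results carry over to other summaries. Burkhauser, Feng, and Larrimore (2008) advocate using the variance of topcoded values together with their mean. Squaring the data doubles the tail index. Hence Proposition 4(i) applies to the sum of squares when $1/4<\xi<1/2$ and $\bar m=o(n^{\rho/(1+\rho-2\xi)})$.

Three limitations should be noted. First, for $\xi<1/2$ and $0<\theta<\infty$, we bound the limiting deficiency from below but do not determine it. Second, our notion of safety is minimax and concerns the largest value only. Third, the results are asymptotic and we report no simulations. Convergence is slow near $\xi=1/2$. At that point the proof of Proposition 1 has $\pi/\log m$ in place of $\omega$, so the mean may well be useful at CPS sample sizes.

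## Appendix

### A.1 Computational Details

Put $I_j=(1-\pi^{1+j\xi})/(1+j\xi)$. Then
$$
M_{11}=(I_0-2I_1+I_2)/\xi^2,\qquad M_{12}=(I_1-I_2)/\xi,\qquad M_{22}=I_2 .
$$
The rows of Table 2 are $(M^{-1})_{11}$, $(M_*^{-1})_{11}$, and $(1+\xi)^2$.

A constant guess of $X$ succeeds when $\Gamma_1$ lies in an interval of the form $[y,\ell y]$. The probability $e^{-y}-e^{-\ell y}$ is largest at $y=\log\ell/(\ell-1)$, which gives (1). We write $x_0$ for the best constant guess.

### A.2 Proof

We first establish three lemmas. If a random vector has a density, its law changes continuously in total variation under translation and rescaling of its coordinates. We refer to this fact as $L^1$ continuity. In statements about $\mathcal F_n$, the symbols $o_p$ and $O_p$ are uniform in $F$. Statistics are defined arbitrarily on events whose probability vanishes, such as $\{m\le2\}$.

**Lemma 1.** *Let $m\to\infty$, $(\xi_m-\xi)\log m\to0$, and $\delta_m\to0$. Let $\zeta_m$ be piecewise continuous with $|\zeta_m(v)-\xi_m|\le\delta_mv^\rho$ on $(0,1)$. Put*
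$$
w_m(s)=\exp\int_s^1\zeta_m(v)\frac{dv}{v},\qquad \mu_m=\int_0^1w_m(s)\,ds,
$$
*and $W_i=w_m(V_i)$, where the $V_i$ are i.i.d. uniform on $(0,1)$. Then $(X,Z)$ has a density, and*
$$
\Big(m^{-\xi}\max_{i\le m}W_i,\ b_m^{-1}\sum_{i\le m}(W_i-\mu_m)\Big)\to(X,Z)
$$
*in total variation.*

**Proof of Lemma 1.** Since $|\log w_m(s)+\xi_m\log s|\le\delta_m/\rho$, the function $x_m(s)=m^{-\xi}w_m(s/m)$ equals $(1+o(1))s^{-\xi_m}$ uniformly on $(0,m)$. For large $m$ it is strictly decreasing. The absolute derivative of its inverse is
$$
\lambda_m(y)=\frac{x_m^{-1}(y)}{y\,\zeta_m(x_m^{-1}(y)/m)}\to\lambda(y)=\alpha y^{-\alpha-1},
$$
with convergence locally uniform on $(0,\infty)$. Let $G_1<\dots<G_m$ be the ordered values of $mV_i$. They converge in distribution, as a point process, to $(\Gamma_j)$.

*Case $\xi>1/2$.* The normalized sum equals $\sum_jx_m(G_j)-\int_0^mx_m$. For fixed $K$, its part from $(0,K]$ converges in distribution, jointly with $(G_1,G_2,G_3)$, to the expression in braces in (2). Its part from $(K,m)$ has mean zero and variance at most $\int_K^mx_m^2$. The upper limit of this integral is at most $K^{1-2\xi}/(2\xi-1)$. Letting $K\to\infty$ gives $(G_3,H_m)\overset d\to(\Gamma_3,H)$, where
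$$
H_m=\sum_{j\ge3}x_m(G_j)-\int_0^mx_m,\qquad H=Z-\Gamma_1^{-\xi}-\Gamma_2^{-\xi}.
$$

Given $(G_j)_{j\ge3}$, the points $G_1,G_2$ are ordered uniforms on $(0,G_3)$. So given $(G_3,H_m)=(\gamma,r)$, the pair in the lemma has density
$$
2\gamma^{-2}\lambda_m(x)\lambda_m(z-r-x)\,\mathbf 1[x>z-r-x>x_m(\gamma)].
$$
The conditional density of $(X,Z)$ given $(\Gamma_3,H)=(\gamma,r)$ has the same form, with $\lambda$ and $\gamma^{-\xi}$ in place of $\lambda_m$ and $x_m(\gamma)$.

By Skorokhod's representation, we may take $(G_3,H_m)\to(\Gamma_3,H)$ almost surely. The conditional densities then converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. Taking expectations proves the claim.

*Case $\xi\le1/2$.* The density $\lambda_m(x)(1-x_m^{-1}(x)/m)^{m-1}$ of the normalized maximum converges pointwise to that of $X$. By Scheffé's lemma, it suffices to show that the conditional density of the normalized sum, given $x_m(G_1)=x$, converges pointwise to the standard normal density.

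Under this conditioning, the other $m-1$ values are i.i.d. copies of $W'=w_m(V')$, with $V'$ uniform on $(x_m^{-1}(x)/m,1)$. Because $(\xi_m-\xi)\log m\to0$, the density of $W'$ is $(1+o(1))\alpha y^{-\alpha-1}$ uniformly on its support $[1,xm^\xi]$. Therefore
$$
W'\le xm^\xi=o(b_m),\qquad m\operatorname{Var}(W')/b_m^2\to1 .
$$
Also, removing $(0,x_m^{-1}(x)/m)$ from the integral defining $\mu_m$ gives $m(\mathbb EW'-\mu_m)=O(m^\xi)=o(b_m)$. By Lindeberg's theorem, the conditional characteristic function of the normalized sum converges to $e^{-v^2/2}$.

Its modulus is $|\phi_m(v/b_m)|^{m-1}$, where $\phi_m$ is the characteristic function of $W'$. With $W''$ an independent copy of $W'$,
$$
1-|\phi_m(s)|^2=\mathbb E[1-\cos s(W'-W'')].
$$
For some $c_0>0$ and all large $m$, we obtain two lower bounds.

- If $|s|\le m^{-1/4}$, restricting to $W',W''\le m^{1/4}$ gives the bound $c_0s^2b_m^2/m$.
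- If $|s|>m^{-1/4}$, restricting to $W',W''\le2$ gives the bound $c_0\min(s^2,1)\ge c_0m^{-1/2}$.

Thus the modulus is at most $e^{-c_0v^2/4}$ for $|v|\le b_mm^{-1/4}$. Plancherel's identity gives $\int|\phi_m|^2=O(1)$, so the integral of the modulus over the remaining $v$ is $O(b_me^{-c_0\sqrt m/4})\to0$. Fourier inversion and dominated convergence finish the proof. ■

We also need an expansion of $\mu_m$. Expanding $\exp\int_s^1(\zeta_m-\xi_m)\,dv/v$ and changing the order of integration gives
$$
\mu_m=\frac1{1-\xi_m}+\frac1{1-\xi_m}\int_0^1(\zeta_m(v)-\xi_m)v^{-\xi_m}dv+O(\delta_m^2). \tag{4}
$$
Write $\mu_F=\mathbb E_F[Y_i\mid Y_i>T]/T$ and $p=p_n$.

**Lemma 2.** *Under Conditions 1–3, the following hold uniformly over $\mathcal F_n$.*

*(a) The conditional law given $\mathcal C$ of*
$$
\Big(\frac{Y_{(1)}}{Tm^\xi},\ \frac{S/T-m\mu_F}{b_m}\Big)
$$
*is within $o_p(1)$ of $\mathcal L(X,Z)$ in total variation.*

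*(b) Suppose $\theta_n\to\theta<\infty$, and either $\xi\ge1/2$ or $\theta=0$. There is an estimator $\hat\xi$ based on $\mathcal C$ such that $(\hat\xi-\xi)\log m=o_p(1)$ and*
$$
|\tau_n|\le\theta+o_p(1),\qquad\text{where }\ \tau_n=m(\mu_F-\hat\mu)/b_m,\quad \hat\mu=1/(1-\hat\xi).
$$
*For $\xi\ge1/2$, one can take $\hat\xi$ from (3).*

**Proof of Lemma 2.** Given $\mathcal C$, the censored values divided by $T$ are i.i.d. copies of $q(pV)/q(p)$, with $V$ uniform. This is the setting of Lemma 1 with $\zeta_m(v)=\zeta_F(pv)$, $\xi_m=\xi_F$, and $\delta_m=Ap^\rho$. That lemma applies along every sequence $F_n\in\mathcal F_n$ and $m_n\in[\bar m/2,2\bar m]$. Since $m/\bar m\to1$ in probability, part (a) follows.

For part (b), equation (4) gives
$$
\Big|\mu_F-\frac1{1-\xi_F}\Big|\le\frac{Ap^\rho(1+o(1))}{(1-\xi)(1+\rho-\xi)}. \tag{5}
$$

First let $\xi\ge1/2$. Given $m$, we have $Y_{(m+k)}=q(U)$, where $U$ is the $k$th smallest of $n-m$ uniforms on $(p,1)$. The mean and variance of the beta law, together with $m=\bar m+O_p(\bar m^{1/2})$, give
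$$
(U-p)/p=(k/m)(1+O_p(k^{-1/2})).
$$
By Condition 2, $\log(T/Y_{(m+k)})=\int_p^U\zeta_F(v)\,dv/v$ differs from $\xi_F\log(U/p)$ by at most $AU^\rho\log(U/p)$. Since $k/m\to0$,
$$
|\hat\xi-\xi_F|\le Ap^\rho(1+o_p(1))+O_p(k^{-1/2}).
$$
Here $k^{-1/2}=o(b_m/m)$. Combining this with (5) yields $|\mu_F-\hat\mu|\le cp^\rho(1+o_p(1))+o_p(b_m/m)$, which is the bound on $\tau_n$.

Now let $\xi<1/2$ and $\theta=0$. Take $j=\lceil\bar m\theta_n^{-1/(2\rho)}\rceil$, so that $j/\bar m\to\infty$ and $(j/n)^\rho=o(\bar m^{-1/2})$. With probability tending to one, $Y_{(j)}$ and $Y_{(2j)}$ are uncensored. The ratio of the $2j$th to the $j$th smallest of $n$ uniforms is $2+O_p(j^{-1/2})$. So $\hat\xi=\log(Y_{(j)}/Y_{(2j)})/\log2$ satisfies
$$
\hat\xi-\xi_F=O_p\big(j^{-1/2}+(j/n)^\rho\big)=o_p(\bar m^{-1/2}),
$$
and (5) gives $\tau_n=o_p(1)$.

In both cases $\hat\xi-\xi=O_p(b_m/m)+O((\log\bar m)^{-2})=o_p(1/\log m)$. ■

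**Lemma 3.** *Let $\xi>1/2$. Then $\mathbb E(Z-X)^2<\infty$. For each $B<\infty$, there are $c_1,c_2,K_0>0$ with the following property. If $\tau$ is independent of $(X,Z)$, $\mathbb E|\tau|+\mathbb E\max(\tau,0)^2\le B$, and $K\ge K_0$, then*
$$
\mathbb P(Z+\tau>K)\ge c_1K^{-\alpha},\qquad
\mathbb P\Big(Z+\tau>K,\ \Big|\log\frac{Z+\tau}X\Big|>\varepsilon\Big)\le c_2K^{-2}.
$$
*Moreover, the rule that guesses $Z+\tau$ when $Z+\tau>K$, and $x_0$ otherwise, succeeds with probability at least $R_\infty+c_1K^{-\alpha}-2c_2K^{-2}$.*

**Proof of Lemma 3.** Given $\Gamma_1$, the other points form a unit Poisson process on $(\Gamma_1,\infty)$. By (2),
$$
\mathbb E[(Z-X)^2\mid\Gamma_1]=\frac{\Gamma_1^{1-2\xi}}{2\xi-1}+\frac{\Gamma_1^{2-2\xi}}{(1-\xi)^2}.
$$
This is integrable because $\xi<1$. Since $\mathbb P(X>K)\sim K^{-\alpha}$ and $\alpha<2$, the first bound follows from
$$
\mathbb P(Z+\tau>K)\ge\mathbb P(X>3K)\,\mathbb P(\tau\ge-K)-\mathbb P(Z-X<-K).
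$$

Put $\delta=1-e^{-\varepsilon}$. If $Z+\tau>K$ and both $|Z-X|$ and $|\tau|$ are at most $\delta K/2$, then $|X/(Z+\tau)-1|<\delta$ and the guess succeeds. The events $\{|Z-X|>\delta K/2\}$ and $\{\tau>\delta K/2\}$ have probability $O(K^{-2})$. Outside them, $Z+\tau>K$ forces $X>(1-\delta)K$. By independence,
$$
\mathbb P\big(X>(1-\delta)K,\ \tau<-\delta K/2\big)=O(K^{-\alpha-1})=O(K^{-2}).
$$
This proves the second bound.

Finally, take $K_0>x_0e^{2\varepsilon}$. On $\{Z+\tau>K\}$, the guesses $Z+\tau$ and $x_0$ cannot both succeed. Switching from $x_0$ to $Z+\tau$ on this event therefore gains at least $c_1K^{-\alpha}-c_2K^{-2}$ and loses at most $c_2K^{-2}$. ■

**Proof of Proposition 1.** Given the censored data, the excesses over $T$ are i.i.d. copies of $(\sigma\kappa/\xi)(V^{-\xi}-1)$. Define
$$
Z_N=\frac{m\xi}{(1-\xi)b_m}\Big(\frac{\bar\psi}{\psi}-1\Big).
$$
Take any sequence with $m/N\to\pi$. Under $\eta+h/\sqrt N$, the statistic $Z_N$ is an affine function of the normalized sum in Lemma 1, with $\delta_m=0$. Its slope tends to one, and its intercept is
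$$
\frac{m\xi}{(1-\xi)b_m}\cdot\frac{g^\intercal h+o(1)}{\sqrt N}\to a=\sqrt\omega\,g^\intercal h .
$$
Let $f$ be the density of $Z$. By Lemma 1 and $L^1$ continuity, the conditional density of $Z_N$ converges in $L^1$ to $f(\cdot-a)$ under $\eta+h/\sqrt N$, and to $f$ under $\eta$. Under $\eta$, the conditional likelihood ratio is therefore $f(Z_N-a)/f(Z_N)+o_p(1)$.

Either $f$ is standard normal or $a=0$. In both cases the logarithm of this ratio is $aZ_N-a^2/2+o_p(1)$. Adding the contribution of the censored data gives the log-likelihood ratio
$$
h^\intercal\Lambda_N^*-\tfrac12h^\intercal M_*h+o_p(1),\qquad \Lambda_N^*=\Lambda_N+\sqrt\omega\,gZ_N .
$$
The conditional limit law of $Z_N$ does not depend on the censored data. Hence $\Lambda_N^*\overset d\to\mathcal N(0,M_*)$, which proves the first claim.

If $\xi<1/2$, the delta method gives
$$
\sqrt N\,\hat\omega(\bar\psi/\hat\psi-1)=\sqrt\omega\,Z_N-\omega g^\intercal M^{-1}\Lambda_N+o_p(1).
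$$
Since $I-\omega M_*^{-1}gg^\intercal=M_*^{-1}M$, we obtain $\sqrt N(\tilde\eta-\eta)=M_*^{-1}\Lambda_N^*+o_p(1)$.

If $\xi\ge1/2$, then $\hat\omega=O_p(N^{-1/2})$, and $\bar\psi/\hat\psi-1=o_p(1)$ by the law of large numbers. The same expansion then holds with $M_*=M$. This expansion implies regularity and efficiency (van der Vaart, 1998, Lemma 8.14). ■

We prove Proposition 3 next because it is used for Proposition 2.

**Proof of Proposition 3.** (i) Taking $\nu=\mathcal L(Z)$ gives $\Delta(0)=0$. Normal laws and stable laws with $1<\alpha<2$ have positive densities. So $\|\mathcal L(Z)-\mathcal L(Z+t)\|$ is less than one and continuous in $t$, and $\Delta(\theta)<1$ for finite $\theta$. For $\theta>0$, the triangle inequality gives
$$
\Delta(\theta)\ge\tfrac12\|\mathcal L(Z+\theta)-\mathcal L(Z-\theta)\|>0 .
$$

(ii) Fix an integer $L$ and a bounded interval that contains $Z$ with probability at least $1-1/L$. For large $\theta$, it has $L$ disjoint translates by shifts in $[-\theta,\theta]$. Any $\nu$ gives one of them mass at most $1/L$, so $\Delta(\theta)\ge1-2/L$.

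The constant guess gives $R(\theta)\ge R_\infty$. Let $U_\theta$ be uniform on $[-\theta,\theta]$ and independent of $(X,Z)$. Conditioning on $(X,Z)$ shows that
$$
\|\mathcal L(X,Z+U_\theta)-\mathcal L(X,U_\theta)\|\le\mathbb E|Z|/(2\theta).
$$
An infimum over $t$ is at most an average over $t$. Hence $R(\theta)\le R_\infty+\mathbb E|Z|/(2\theta)$.

(iii) If $\xi\le1/2$, then $Z+t$ is independent of $X$, so no rule beats $x_0$. If $\xi>1/2$, apply Lemma 3 with $\tau=t$ and $B=\theta+\theta^2$. The gain $c_1K^{-\alpha}-2c_2K^{-2}$ is positive for large $K$ and does not depend on $t$. ■

**Proof of Proposition 2.** *Step 1: a least favorable family.* Fix a finite $\theta'\le\theta$. For $|t|\le\theta'$, put $a_t=Ap^\rho t/\max(\theta_n,\theta')$. Define $F_t$ by $q(s)=s^{-\xi}$ for $s\ge p$, and by continuity of $q$ together with
$$
\zeta_{F_t}(s)=\xi+a_t+a_t(s/p)^\rho\qquad\text{for }s<p .
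$$
Condition 2 holds with $\xi_{F_t}=\xi+a_t$. Indeed, $|a_t|\le As^\rho$ for $s\ge p$, and $|a_t|(s/p)^\rho\le As^\rho$ for $s<p$. Also $a_t=O(b_{\bar m}/\bar m)=o((\log\bar m)^{-2})$, so $F_t\in\mathcal F_n$ for large $n$.

The law of $\mathcal C$ does not depend on $t$. By (4),
$$
\mu_{F_t}=\frac1{1-\xi}+\frac cA\,a_t+O(a_t^2).
$$
Hence $m(\mu_{F_t}-\mu_{F_0})/b_m=t+o_p(1)$ uniformly in $t$. Put
$$
X_n=\frac{Y_{(1)}}{Tm^\xi},\qquad Z_n=\frac{S/T-m\mu_{F_0}}{b_m}.
$$
Lemma 2(a) and $L^1$ continuity give
$$
\sup_{|t|\le\theta'}\big\|\mathcal L_{F_t}(\mathcal C,X_n,Z_n)-\mathcal L_{F_0}(\mathcal C)\otimes\mathcal L(X,Z+t)\big\|\to0. \tag{6}
$$

A release simulated from $\mathcal C$ has the same law for all $t$, and so does the statistic $Z_n$ computed from it. By (6), $\liminf\Delta_n\ge\Delta(\theta')$.

Under the product law in (6), $\mathcal C$ is independent noise whose law does not depend on $t$. Any guess divided by $Tm^\xi$ is then a randomized rule based on $Z+t$. Thus $\limsup R_n\le R(\theta')$.

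Take $\theta'=\theta$ if $\theta$ is finite. Otherwise let $\theta'\to\infty$ and use Proposition 3(ii). In both cases,
$$
\liminf\Delta_n\ge\Delta(\theta),\qquad \limsup R_n\le R(\theta).
$$

*Step 2: the constant guess.* By Lemma 2(a), the guess $Tm^\xi x_0$ succeeds with probability $R_\infty+o(1)$ uniformly over $\mathcal F_n$. This proves $R_n\to R(\theta)$ when $\xi\le1/2$ or $\theta=\infty$. When $\theta=\infty$, Step 1 also gives $\Delta_n\to1$.

*Step 3: the remaining cases.* Lemma 2(b) applies in all of them. Put $\hat Z_n=(S/T-m\hat\mu)/b_m$, and let $t_n$ be the point of $[-\theta,\theta]$ closest to $\tau_n$. For each $F$, $t_n$ is a function of $\mathcal C$. Lemma 2 and $L^1$ continuity give
$$
\big\|\mathcal L_F(X_n,\hat Z_n\mid\mathcal C)-\mathcal L(X,Z+t)|_{t=t_n}\big\|=o_p(1). \tag{7}
$$

Given a rule $d$, use the guess $Tm^\xi d(\hat Z_n)$. By (7), its success probability is at least the worst-case success probability of $d$ in the limiting problem, less $o(1)$. Hence $\liminf R_n\ge R(\theta)$.

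Given $\nu$, draw $\tilde Z\sim\nu$ and release $\mathcal C$ with $\tilde S=T(m\hat\mu+b_m\tilde Z)$. By (7), the total variation error is at most $\sup_{|t|\le\theta}\|\nu-\mathcal L(Z+t)\|+o(1)$. Hence $\limsup\Delta_n\le\Delta(\theta)$.

When $\theta=0$, one may instead take $\tilde S=T\sum_{i\le m}V_i^{-\hat\xi}$ with fresh uniforms $V_i$. Lemma 1 with $\zeta_m\equiv\hat\xi$ shows that the conditional law of $(\tilde S/T-m\hat\mu)/b_m$ is within $o_p(1)$ of $\mathcal L(Z)$. ■

**Proof of Proposition 4.** (i) We have $\hat Y=Tm^\xi\hat Z_n$, and $m^{\hat\xi-\xi}=1+o_p(1)$ by Lemma 2(b). By $L^1$ continuity, (7) remains true with $(Y_{(1)},\hat Y)/(Tm^{\hat\xi})$ in place of $(X_n,\hat Z_n)$. Apply the two bounds of Lemma 3 conditionally on $\mathcal C$, with $\tau=t_n$. Taking expectations and dividing gives the claim with $C_1=c_1$ and $C_2=c_2/c_1$.

(ii) Let $\bar Y'$ be the average of the other $J$ cell means. Apply Lemma 2(a) to each sample. The unknown $\mu_F$ cancels from $S-m\bar Y'$, and the ratios of the cell sizes tend to one. So, uniformly over $\mathcal F_n$ and in total variation,
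$$
\Big(\frac{Y_{(1)}}{Tm^\xi},\ \frac{S-m\bar Y'}{Tm^\xi}\Big)\to(X,Z+\tau^{(J)}),\qquad \tau^{(J)}=-\frac1J\sum_{j=1}^JZ_j',
$$
where the $(X_j',Z_j')$ are independent copies of $(X,Z)$.

The variable $\tau^{(J)}$ is integrable. Its positive part is square integrable because $-Z_j'\le|Z_j'-X_j'|$. Lemma 3 therefore gives $\liminf_nR_n^{(J)}>R_\infty$.

As $J\to\infty$, $\tau^{(J)}\to0$ in probability because $\mathbb EZ=0$. By $L^1$ continuity, $\mathcal L(X,Z+\tau^{(J)})\to\mathcal L(X,Z)$ in total variation, so $\liminf_J\liminf_nR_n^{(J)}\ge R(0)$. Conversely, under the single Pareto law $F_0$ the other samples are independent noise. Lemma 2(a) then gives $\limsup_nR_n^{(J)}\le R(0)$ for each $J$. ■
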